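# Optimal Redundancy of Lossless Compression with Side Information for Positive First-Order Markov Pairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Im and Verdú proved that their conditional Lempel-Ziv algorithms approach the conditional entropy rate. Their decompressors read the side information only a short distance ahead. This paper determines how fast any such code can converge when the source and the side information form a stationary first-order Markov chain, on alphabets of sizes $a,b\ge2$, with transition probabilities bounded away from zero. For $n$ symbols and lookahead $(\log n)^3\le L\le n$, the minimax expected redundancy is
$$\frac{ab^2(a-1)}2\log n+\frac{b(b-1)(a-1)}2\log\frac nL+\log\log L+O(1).$$
Lookahead therefore keeps saving bits far beyond the memory of the chain. Even with unrestricted lookahead, the redundancy has a $\log\log n$ term that is absent without side information.

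## I. Introduction

A lossless code that does not know its source spends more bits than the entropy, and the excess is its redundancy. For regular families with $d$ parameters, including Markov chains, the minimax redundancy is $\frac d2\log n+O(1)$ [1]–[3].

When compressor and decompressor share side information, the benchmark is the conditional entropy. Conditional versions have been given of sliding-window Lempel-Ziv coding [4], [5], incremental parsing [6] and context tree weighting [7]. Im and Verdú [8] designed fixed-length-parsing algorithms, following Willems [9], and proved asymptotic optimality for all stationary pairs. They did the same for a variable-length-parsing algorithm and stationary ergodic pairs. Their experiments use a jointly Markov pair.

Jain and Bansal [10] studied the redundancy of the sliding-window scheme. Gavalakis and Kontoyiannis [11], [12] obtained finite-blocklength limits for known sources, and showed that an idealized Lempel-Ziv scheme is optimal at the scale $\sqrt n$. Minimax redundancy has been studied when the side information is a separate sample with a related parameter [13], and for memoryless pairs [14]. Limited lookahead was considered in [15] for lossy coding of a known source. To our knowledge, the minimax redundancy for jointly Markov pairs has not been determined, with or without a limit on lookahead.

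Counting parameters does not settle the question, because the side information is itself a sample from which the decompressor can learn. Zhu [16] quantified this effect for independent samples whose marginal has nonsingular Fisher information. Here the marginal is a hidden Markov process, and the worst case occurs where its Fisher information degenerates. Watanabe [17] showed that such singularities can produce $\log\log n$ terms in Bayesian codelengths, through the volumes of sublevel sets. We use that idea. The relevant exponents are known for products of matrices [18], [19], and bounds are known for hidden Markov models [20]. We need a sharp estimate that is uniform over all marginal laws, and we prove it directly.

Let the alphabets have sizes $a,b\ge2$, and put
$$d_1=ab^2(a-1),\qquad d_2=d_1+b(b-1)(a-1).$$
Consider the stationary first-order Markov pairs whose transition probabilities are at least a fixed $\delta\in(0,1/(ab))$. Suppose the decompressor must produce $X_t$ without reading the side information beyond time $t+L$. For large $n$ and $(\log n)^3\le L\le n$, we show that the minimax redundancy is
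$$R(n,L)=\frac{d_1}2\log L+\frac{d_2}2\log\frac nL+\log\log L+O(1).\tag{1}$$
The best possible improvement of the guarantees of [8] on this class is thus $\frac{d_1}2\log n+\log\log n+O(1)$ bits. A code with lookahead $n^{o(1)}$ must pay the strictly larger coefficient $d_2/2$. We also show that logarithmic redundancy requires lookahead of order at least $\log n$. The lower bounds carry over to any larger class of sources. The upper bound is not claimed for $\delta=0$ or for higher-order chains.

Section II describes a code that attains (1). Section III analyzes it and proves the lower bounds. Section IV treats the binary example of [8].

## II. Limited-lookahead universal compression

The source $\mathbf X$ and the side information $\mathbf Y$ take values in $\mathcal A$ and $\mathcal B$, of sizes $a,b\ge2$. The pair $Z_t=(X_t,Y_t)$ is a stationary Markov chain. Its transition matrix $\theta$ lies in the set $\Theta$ of stochastic matrices with all entries at least $\delta$, where $0<\delta<1/(ab)$. Write
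$$m=a-1,\qquad d=\dim\Theta=ab(ab-1),\qquad\kappa=ab(b-1),$$
so that $d_1=d-\kappa$ and $d_2=d-b(b-1)$.

Logarithms are binary, $|\cdot|$ is the Euclidean norm, and $\ell(\cdot)$ is the length of a string. We write $y^t=(y_1,\dots,y_{\min(t,n)})$. The positive constants $C,c$ may change from line to line. They, and all implied constants, depend only on $a,b,\delta$.

A code assigns a binary string $w(x^n|y^n)$ to each pair of sequences. It has *lookahead $L$* if there are measurable maps $\hat x_t$ such that
$$\hat x_t(\omega,y^{t+L})=x_t,\qquad 1\le t\le n,$$
whenever the infinite binary string $\omega$ begins with $w(x^n|y^n)$. The compressor is unrestricted. For $L=n$, these are all the codes that are prefix-free for every $y^n$. Define
$$R(n,L)=\inf_w\max_{\theta\in\Theta}\big\{\mathbb E_\theta[\ell(w(X^n|Y^n))]-H_\theta(X^n|Y^n)\big\},$$
where $w$ has lookahead $L$. This is nonincreasing in $L$.

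Replacing $H(X^n|Y^n)$ by $nH(\mathbf X|\mathbf Y)$ changes $R$ by $O(1)$. Indeed, $H(Z^n)-nH(\mathbf Z)=I(Z_0;Z_1)$ and $H(Y^n)-nH(\mathbf Y)=I(Y_{-\infty}^0;Y^n)$ both lie in $[0,\log(ab)]$.

### A. Algorithm A

The code mixes conditional random fields [21]. For a real function $F$ on $(\mathcal A\times\mathcal B)^2$, let
$$Q_F^j(x^j|y^j)\propto\exp\sum_{t=2}^jF(z_{t-1},z_t),\qquad 
\bar Q_F(x^n|y^n)=\prod_{t=1}^nQ_F^{\min(t+L,n)}(x_t|x^{t-1},y^{t+L}).$$
Let $\mathcal G$ be the space of functions
$$\gamma(z,z')=\alpha(y,y')+\chi(z')-\chi(z).$$
Adding such a function to $F$ affects $Q_F^n$ only through boundary terms. The map $(\alpha,\chi)\mapsto\gamma$ has a kernel of dimension $b$, since $\gamma=0$ forces $\chi$ to depend on $y$ alone and then determines $\alpha$. Hence
$$\dim\mathcal G^\perp=a^2b^2-(b^2+ab-b)=d_2 .$$

Put $\epsilon=L^{-1/2}$. Let $\mathcal T$ be a maximal $\epsilon$-separated subset of $\Theta$. Let $\mathcal N$ be an $n^{-1/2}$-net of the ball of radius $\epsilon/\delta$ in $\mathcal G^\perp$, with at most $C(n/L)^{d_2/2}$ points. Let $\Phi(\theta)$ be the law of $Y^k$, where $k=k(a,b)\ge3$ is fixed in Section III-B.

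> **Algorithm A**
>
> 1. Compute the empirical distribution $\hat\Phi$ of the overlapping $k$-blocks of $y^L$.
> 2. Give $\tau\in\mathcal T$ the probability $\mu(\tau)\propto\big(1+|\Phi(\tau)-\hat\Phi|/\epsilon\big)^{-\kappa-2}$.
> 3. Encode $x^n$ by arithmetic coding with
> $$Q=\sum_{\tau\in\mathcal T}\frac{\mu(\tau)}{|\mathcal N|}\sum_{\nu\in\mathcal N}\bar Q_{\ln\tau+\nu},$$
> where $\ln\tau$ is taken entrywise.

The first $L$ symbols of side information help to locate the chain to precision $L^{-1/2}$. The vector $\nu$ refines only the $d_2$ directions that matter for the conditional law.

## III. Analysis

### A. Preliminaries

Call a positive kernel $Q(x^n|y^n)$ *$L$-causal* if, for each $t$, its marginal on $x^t$ depends on $y^n$ only through $y^{t+L}$. Equivalently, $Q=\prod_tQ(x_t|x^{t-1},y^{t+L})$. The first two lemmas are standard.

**Lemma 1.** *Every code with lookahead $L$ satisfies $\ell(w)\ge\log(1/Q)$ for some $L$-causal $Q$. Every $L$-causal $Q$ gives a code with lookahead $L$ and $\ell(w)\le\log(1/Q)+2$.*

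*Proof.* For the first claim, let $Q$ be the law of the decompressor's output when $\omega$ consists of fair bits. For the second, the arithmetic-coding interval of $x^t$ depends only on $x^t$ and $y^{t+L}$. Take as codeword a closed dyadic interval inside the interval of $x^n$. ∎

The mixture in Algorithm A is $L$-causal, because its components are and its weights depend only on $y^L$.

**Lemma 2.** *Let $V$ be the sum, over at most $n$ consecutive positions, of a function $\psi$ of at most $k$ consecutive states. Uniformly on $\Theta$,*
$$\operatorname{Var}V\le Cn\|\psi\|_\infty^2,\qquad\ln\mathbb E\,e^{V-\mathbb EV}\le Cn\|\psi\|_\infty^2.$$
*For $t\ge2$ there is an estimator $\hat\theta(Z^t)\in\Theta$ with $\mathbb E|\hat\theta-\theta|^2\le C/t$.*

*Proof.* Each step of the chain contracts total variation by a factor $1-ab\delta$. The Doob martingale of $V$ therefore has increments at most $C\|\psi\|_\infty$. Orthogonality of increments and Hoeffding's lemma give the two bounds. For $\hat\theta$, take a member of $\Theta$ whose law of $(Z_1,Z_2)$ is closest to the empirical pair distribution. On $\Theta$, the transition matrix is a Lipschitz function of that law. ∎

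We next choose coordinates that display what $\mathbf Y$ reveals. Fix row vectors $e(x)\in\mathbb R^m$ whose coordinates, together with the constant $1$, form an orthonormal basis of functions for the uniform distribution on $\mathcal A$. Then $|e(x)|^2=m$. Put
$$g_y=\mathbb E[e(X_t)\mid Y_t=y],\qquad\xi_t=e(X_t)-g_{Y_t}.$$
Given $Y_t=y$, every function of $X_t$ is a unique affine function of $\xi_t$. Hence there are unique matrices $M_{yy'}$ such that, on $\{Y_t=y\}$,
$$\mathbb E\big[(1,\xi_{t+1})\mathbf 1\{Y_{t+1}=y'\}\,\big|\,Z_t\big]=(1,\xi_t)M_{yy'},\qquad 
M_{yy'}=\begin{pmatrix}p_{yy'}&u_{yy'}\\v_{yy'}&W_{yy'}\end{pmatrix}.\tag{2}$$
Here $u_{yy'}$ is a row, $v_{yy'}$ is a column and $W_{yy'}$ is $m\times m$. Since $\mathbb E[\xi_t|Y_t]=0$, we have $p_{yy'}=\mathbb P[Y_{t+1}=y'|Y_t=y]$. With $\pi$ the stationary law of $p$,
$$\sum_{y'}p_{yy'}=1,\qquad\sum_{y'}v_{yy'}=0,\qquad\sum_y\pi_yu_{yy'}=0.\tag{3}$$
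These equations determine $p_{yy},u_{yy},v_{yy}$. Let $\varphi=(p,u,v,W,g)$ list $p_{yy'},u_{yy'},v_{yy'}$ for $y\ne y'$, together with all $W_{yy'}$ and $g_y$. The number of coordinates is $b(b-1)(1+2m)+b^2m^2+bm=d$.

**Lemma 3.** *The map $\theta\mapsto\varphi$ is bi-Lipschitz on $\Theta$. Its image contains a neighborhood of $\varphi^\circ=(p^\circ,0,0,0,0)$, where $p^\circ_{yy'}=1/b$.*

*Proof.* The map is smooth on positive transition matrices. Put $\xi=e(x)-g_y$ and $\alpha=p_{yy'}+\xi v_{yy'}$. Expansion in the basis $(1,e)$ gives
$$\theta\big((x,y),(x',y')\big)=\frac1a\Big[\alpha+(u_{yy'}+\xi W_{yy'}+\alpha g_{y'})\,e(x')^{\mathsf T}\Big].$$
With (3), this is a left inverse that is smooth on the convex set where all entries of $p$ are positive. Compactness gives both Lipschitz bounds. The dimensions agree, so the derivative is invertible. The uniform chain is interior to $\Theta$ and maps to $\varphi^\circ$, and the inverse function theorem applies there. ∎

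By (2), $P(y_1^j|y_0)$ is the upper left entry of $M_{y_0y_1}\cdots M_{y_{j-1}y_j}$. For $i\ge2$, define
$$h(y_0^i)=u_{y_0y_1}W_{y_1y_2}\cdots W_{y_{i-2}y_{i-1}}v_{y_{i-1}y_i}.$$
Expanding the matrix product at its first return to the upper left block gives
$$P(y_1^j|y_0)=p_{y_0y_1}P(y_2^j|y_1)+\sum_{i=2}^jh(y_0^i)P(y_{i+1}^j|y_i),\tag{4}$$
where the empty word has probability one. By induction, $h(y_0^j)$ is a polynomial in conditional probabilities involving at most $j+1$ letters. Since $\pi_y\ge\delta$, for $\theta,\theta'\in\Theta$ and $2\le j<k$ we obtain
$$|p-p'|+|h(y_0^j)-h'(y_0^j)|\le C|\Phi(\theta)-\Phi(\theta')|.\tag{5}$$

Note that $h$ vanishes if $v=0$, which says that $Y_{t+1}$ is independent of $X_t$ given $Y_t$. It also vanishes if $u=0$, which is the same condition with time reversed. For fixed $p$, each condition leaves $d_1$ parameters about which $\mathbf Y$ says nothing. The crossing of these two families will produce the $\log\log L$ term.

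### B. Chains with nearly the same side information

For $j\ge1$ and $y_0\ne y_1$, consider the row vector
$$u_{y_0y_1}W_{y_1y_2}\cdots W_{y_{j-1}y_j}.$$
We say that it has length $j$ and ends at $y_j$. Its entries are polynomials in the coordinates $(u,W)$.

The vectors of length at most $j$ that end at $y$ generate a submodule of $\mathbb R[u,W]^m$, which increases with $j$. By Hilbert's basis theorem, these submodules stabilize for all $y$ at some $j_0=j_0(a,b)\ge1$. Let $\mathcal R_y$ be the family of vectors of length at most $j_0$ that end at $y$, and set $k=j_0+2$. Then:

(∗) If $r\in\mathcal R_y$, then $rW_{yy'}$ is a linear combination of members of $\mathcal R_{y'}$ whose coefficients are polynomials in $(u,W)$.

The next lemma is the main estimate behind the upper bound.

**Lemma 4.** *Restrict $(u,v,W)$ to a ball of radius $C$ about the origin. For $0<\eta\le1/2$ and arbitrary numbers $c_{r,y'}$, the set on which*
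$$|rv_{yy'}-c_{r,y'}|\le\eta\qquad\text{for all }y\ne y',\ r\in\mathcal R_y$$
*has volume $O\big(\eta^{b(b-1)m}\log(1/\eta)\big)$, uniformly in the $c_{r,y'}$.*

*Proof.* Given $(u,W)$, form the regularized reachability Gramians
$$\Gamma_y=\eta^2I+\sum_{r\in\mathcal R_y}r^{\mathsf T}r,\qquad\|x\|_y^2=x^{\mathsf T}\Gamma_yx .$$
The coefficients in (∗) are bounded on the ball. By the Cauchy–Schwarz inequality, every column $x$ therefore satisfies
$$|u_{y_0y}x|\le\|x\|_y\quad(y_0\ne y),\qquad\|W_{yy'}x\|_y\le C\|x\|_{y'}.\tag{6}$$
Round the eigenvalues of $\Gamma_y^{1/2}$ up to powers of two, $s_{y,1}\ge\dots\ge s_{y,m}$. They lie in $[\eta,C]$. Let $S_y$ be the diagonal matrix with these entries. Let $E_s$ be the set of $(u,W)$ in the ball that produce a given array $s=(s_{y,i})$.

*Integration over $v$.* For fixed $(u,W)$, two admissible values of $v_{yy'}$ differ by at most $C\eta$ in $\|\cdot\|_y$. The admissible values thus occupy volume at most $C\eta^m/\prod_is_{y,i}$. There are $b-1$ such vectors for each $y$, so the volume in the lemma is at most
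$$C\eta^{b(b-1)m}\sum_s\operatorname{vol}(E_s)\prod_{y,i}s_{y,i}^{-(b-1)}.\tag{7}$$

*Adapted frames.* Call an orthogonal matrix $O_y$ adapted to $(u,W)\in E_s$ if
$$\tfrac12\|x\|_y\le|S_yO_yx|\le4\|x\|_y\qquad\text{for all }x.$$
Let $O$ diagonalize $\Gamma_y$ with decreasing eigenvalues, so that $\|x\|_y\le|S_yOx|\le2\|x\|_y$. Let $A$ be antisymmetric with $|A_{ij}|\le c\,s_{y,j}/s_{y,i}$ for $i<j$. All entries of $S_yAS_y^{-1}$ are then at most $c$ in absolute value, and
$$S_ye^AO=e^{S_yAS_y^{-1}}S_yO .$$
Hence $e^AO$ is adapted if $c$ is small. Haar measure has a positive continuous density in the exponential chart. The adapted matrices therefore have Haar measure at least
$$c\prod_{i<j}s_{y,j}/s_{y,i}.\tag{8}$$
For $m=1$ this is immediate.

*Integration over $(u,W)$.* Now fix $s$ and the matrices $(O_y)$, and suppose they are adapted to $(u,W)\in E_s$. By (6) and boundedness,
$$|(u_{y_0y}O_y^{\mathsf T})_i|\le Cs_{y,i},\qquad|(O_yW_{yy'}O_{y'}^{\mathsf T})_{ij}|\le C\min\Big(1,\frac{s_{y',j}}{s_{y,i}}\Big).$$
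Orthogonal changes of coordinates preserve volume. Such $(u,W)$ therefore occupy volume at most
$$C\prod_{y,i}s_{y,i}^{b-1}\prod_{y,y'}\prod_{i,j}\min\Big(1,\frac{s_{y',j}}{s_{y,i}}\Big).\tag{9}$$
Average over independent Haar-distributed $O_y$. By Fubini's theorem, $\operatorname{vol}(E_s)$ is at most (9) divided by the product over $y$ of (8). The factors with $y=y'$ in (9) are exactly the products in (8), and they cancel. Thus the sum in (7) is at most
$$C\sum_s\ \prod_{y\ne y'}\prod_{i,j}\min\Big(1,\frac{s_{y',j}}{s_{y,i}}\Big).\tag{10}$$

*Summation over scales.* Write $s_{y,i}=2^{-l_{y,i}}$. Join the vertices $(y,i)$ and $(y',j)$ whenever $y\ne y'$. The summand in (10) is the product of $2^{-|l_{y,i}-l_{y',j}|}$ over the edges of this graph. The graph is connected because $b\ge2$, so we may keep only the edges of a spanning tree. Summing out a leaf costs at most $\sum_{l\in\mathbb Z}2^{-|l|}=3$, and the root has $O(\log(1/\eta))$ possible values. Hence (10) is $O(\log(1/\eta))$. ∎

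**Lemma 5.** *For $\epsilon\le1/2$, every vector $\Phi_0$ and every $j\ge1$,*
$$\#\{\tau\in\mathcal T:|\Phi(\tau)-\Phi_0|\le j\epsilon\}\le Cj^\kappa\epsilon^{-d_1}\log(1/\epsilon).$$

*Proof.* If the set is nonempty, fix a member $\tau^*$. By Lemma 3, the balls of radius $c\epsilon$ about the points $\varphi(\tau)$ are disjoint and lie in a bounded set. Each $rv_{yy'}$ in Lemma 4 is a polynomial in $\varphi$, and is one of the functions $h$ in (5). Throughout these balls, $p$ and all $rv_{yy'}$ are therefore within $\eta=Cj\epsilon$ of their values at $\tau^*$.

If $\eta\le1/2$, Lemma 4 bounds the total volume of the balls by
$$C\eta^{b(b-1)}\eta^{b(b-1)m}\log(1/\eta)\le C(j\epsilon)^\kappa\log(1/\epsilon).$$
If $\eta>1/2$, the last bound holds by boundedness. Divide by $c\epsilon^d$. ∎

### C. Redundancy of Algorithm A

**Theorem 1.** *There is $\lambda=\lambda(a,b,\delta)<1$ such that, for $2k\le L\le n$ and every $\theta\in\Theta$, Algorithm A has redundancy at most*
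$$\frac{d_1}2\log L+\frac{d_2}2\log\frac nL+\log\log L+C+Cn\lambda^L.$$

*Proof.* Choose $\tau\in\mathcal T$ with $|\tau-\theta|\le\epsilon$. By Lemma 5, the normalizing constant of $\mu$ is, for every $y^L$, at most
$$\sum_{j\ge1}j^{-\kappa-2}\cdot Cj^\kappa\epsilon^{-d_1}\log(1/\epsilon)\le C\epsilon^{-d_1}\log(1/\epsilon).$$
The map $\Phi$ is Lipschitz, so Lemma 2 gives $\mathbb E|\Phi(\tau)-\hat\Phi|\le C\epsilon$. Jensen's inequality then yields
$$\mathbb E\log\frac1{\mu(\tau)}\le\frac{d_1}2\log L+\log\log L+C.\tag{11}$$

Since $|\ln\theta-\ln\tau|\le\epsilon/\delta$, some $\nu\in\mathcal N$ is within $n^{-1/2}$ of the projection of $\ln\theta-\ln\tau$ on $\mathcal G^\perp$. For this $\nu$,
$$F:=\ln\tau+\nu=\ln\theta+\gamma+\Delta,\qquad\gamma\in\mathcal G,\quad|\gamma|\le C,\quad|\Delta|\le n^{-1/2}.$$
The sum $\sum_t\gamma(z_{t-1},z_t)$ is a function of $y^n$ plus a bounded term. The stationary probability of $z_1$ lies in $[\delta,1]$. With $V=\sum_{t=2}^n\Delta(z_{t-1},z_t)$, it follows that
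$$Q_F^n(x^n|y^n)\ge c\,\frac{P_\theta(x^n|y^n)\,e^V}{\mathbb E[e^V|Y^n=y^n]}.$$
By Jensen's inequality and Lemma 2,
$$\mathbb E\ln\frac{P_\theta(X^n|Y^n)}{Q_F^n(X^n|Y^n)}\le C+\ln\mathbb E\,e^{V-\mathbb EV}\le C.\tag{12}$$

It remains to replace $Q_F^n$ by $\bar Q_F$. Put $B_t(x,x')=e^{F((x,y_{t-1}),(x',y_t))}$. Then
$$Q_F^j(x_t|x^{t-1},y^j)\propto B_t(x_{t-1},x_t)\,(B_{t+1}\cdots B_j\mathbf 1)(x_t),$$
with the first factor omitted for $t=1$. Birkhoff's theorem [22, Ch. 3] states that matrices with entries in $[1/C,C]$ contract the projective distance $\max_{x,x'}\ln\frac{f(x)f'(x')}{f(x')f'(x)}$ between positive vectors $f,f'$ by a uniform factor $\lambda<1$.

For $t+L<n$, the vectors $\mathbf 1$ and $B_{t+L+1}\cdots B_n\mathbf 1$ are at bounded projective distance. The logarithms of the conditional probabilities for $j=t+L$ and $j=n$ therefore differ by at most $C\lambda^L$. Summing over $t$,
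$$|\log\bar Q_F-\log Q_F^n|\le Cn\lambda^L.\tag{13}$$
Finally, $Q\ge\mu(\tau)\bar Q_F/|\mathcal N|$. Combine (11)–(13) with Lemma 1. ∎

### D. Optimality of Algorithm A

For the lower bound, we complete an arbitrary code for $X^n$ to a code for the pair by adding a predictor of $Y^n$. We choose a large set of chains on which that predictor has small redundancy. The remaining cost of learning the chain must then fall on the original code.

By (2), the filter $f_t=\mathbb E[\xi_t|Y^t]$ and the predictive law $q_\varphi$ of $Y_{t+1}$ satisfy
$$f_1=0,\qquad f_{t+1}=T_{Y_tY_{t+1}}(f_t),\qquad T_{yy'}(f)=\frac{u_{yy'}+fW_{yy'}}{p_{yy'}+fv_{yy'}},\tag{14}$$
$$q_\varphi(y'|Y^t)=p_{Y_ty'}+f_tv_{Y_ty'}.$$
If we also condition on $X^j$ with $j\le t$, the same recursion applies, started at time $j$ from $\xi_j$.

At $\varphi^\circ$, each $T_{yy'}$ vanishes and has denominator $1/b$. We can therefore fix $\beta>0$ so that the following hold whenever $|\varphi-\varphi^\circ|\le3\beta$:

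- The point $\varphi$ represents a chain in $\Theta$, and $|\xi_t|\le a$.
- On the ball $|f|\le a$, the denominators in (14) are at least $1/(2b)$.
- Each $T_{yy'}$ is a $\frac12$-contraction of that ball into itself, is $C$-Lipschitz in $\varphi$, and satisfies $|T_{yy'}(0)|\le C|u|$.

Put $\rho=\epsilon^{1/3}=L^{-1/6}$ and define
$$\mathcal K=\{|p-p^\circ|\le\epsilon,\ |u|\le\rho,\ |v|\le\rho,\ |W|\le\beta,\ |g|\le\beta\},\qquad
\Omega=\{\varphi\in\mathcal K:|u||v|\le\epsilon\}.$$
For large $L$, the convex set $\mathcal K$ lies within $3\beta$ of $\varphi^\circ$. Both $u$ and $v$ have dimension $j=b(b-1)m$. Integrating over $|u|\in[\epsilon/\rho,\rho]$ gives
$$\operatorname{vol}\Omega\ge c\,\epsilon^{b(b-1)}\int_{\epsilon/\rho}^{\rho}r^{j-1}(\epsilon/r)^j\,dr\ge c\,L^{-\kappa/2}\log L.\tag{15}$$

**Lemma 6.** *For large $n$ and $(\log n)^3\le L\le n$, there is a positive function $J(x^n,y^n)$ such that:*

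*(i) $Q(x^n|y^n)J(x^n,y^n)$ is a probability distribution for every $L$-causal $Q$;*

*(ii) for every $\varphi\in\Omega$,*
$$\mathbb E_\varphi\log\frac{P_\varphi(Y^n)}{J(X^n,Y^n)}\le\frac{b(b-1)}2\log\frac nL+C.$$

*Proof.* Let $\varphi,\varphi'\in\mathcal K$. Along any side-information sequence, contraction gives $|f_t|\le C|u|$ and $|f_t-f'_t|\le C|\varphi-\varphi'|$. Hence, entrywise,
$$|q_\varphi-1/b|\le C(|p-p^\circ|+|u||v|),\qquad|q_\varphi-q_{\varphi'}|\le C|p-p'|+C\rho|\varphi-\varphi'|.\tag{16}$$

Let $\mathcal P$ be an $n^{-1/2}$-net of the ball $|p-p^\circ|\le\epsilon$, contained in that ball and of size at most $C(n/L)^{b(b-1)/2}$. For each $p'\in\mathcal P$, define distributions $J_t^{p'}$ for $Y_t$ as follows.

- For $t\le2L+2$, use the uniform distribution.
- For $t>2L+2$, project the coordinates of $\hat\theta(Z^{t-L-1})$ on $\mathcal K$, and replace their $p$-part by $p'$. Call the result $\psi_t\in\mathcal K$, and use $q_{\psi_t}(\cdot|Y^{t-1})$.

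Let $J$ be the average over $p'\in\mathcal P$ of $\prod_tJ_t^{p'}(y_t)$.

Order the variables as $y_1,\dots,y_{L+1},x_1,y_{L+2},x_2,\dots$, omitting indices above $n$. Each factor of $Q\prod_tJ_t^{p'}$ is a distribution for one variable given earlier ones. This proves (i).

For (ii), fix $\varphi\in\Omega$ and choose $p'$ with $|p'-p|\le n^{-1/2}$. It suffices to show that the terms
$$e_t=\mathbb E\log\frac{P_\varphi(Y_t|Y^{t-1})}{J_t^{p'}(Y_t)}$$
sum to at most $C$. We use the bound $D(q\|q')\le C|q-q'|^2$, valid when $q'\ge1/(2b)$.

Clearly $e_1\le\log b$. For $2\le t\le2L+2$, the first bound in (16) gives $e_t\le C/L$.

For $t>2L+2$, let $\tilde q_t$ be the true law of $Y_t$ given $(Y^{t-1},X^{t-L-1})$. After $L$ contractions, it differs from $q_\varphi(\cdot|Y^{t-1})$ by at most $C2^{-L}$. Conditioning reduces entropy, so $e_t\le\mathbb E\,D(\tilde q_t\|J_t^{p'})$. Since $t-L-1\ge t/2$, Lemmas 2 and 3 give $\mathbb E|\psi_t-\varphi|^2\le C/t$. The second bound in (16) now yields
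$$e_t\le C\Big(4^{-L}+\frac1n+\frac{\rho^2}t\Big).$$
The total is at most $C(1+n4^{-L}+L^{-1/3}\log n)$, which is bounded for $L\ge(\log n)^3$. ∎

**Theorem 2.** *Fix $a,b\ge2$ and $0<\delta<1/(ab)$. For all sufficiently large $n$, uniformly in $(\log n)^3\le L\le n$,*
$$R(n,L)=\frac{d_1}2\log L+\frac{d_2}2\log\frac nL+\log\log L+O(1).$$

*Proof.* Theorem 1 gives the upper bound. For the lower bound, take any code with lookahead $L$, and let $Q$ be its kernel from Lemma 1. Its redundancy at $\varphi$ is at least
$$\mathbb E_\varphi\log\frac{P_\varphi(X^n|Y^n)}{Q(X^n|Y^n)}=D(P_\varphi\|QJ)-\mathbb E_\varphi\log\frac{P_\varphi(Y^n)}{J(X^n,Y^n)},\tag{17}$$
where the divergence is between laws of $Z^n$.

Draw $\varphi$ uniformly from $\Omega$. The average of $D(P_\varphi\|QJ)$ is at least $I(\varphi;Z^n)$. By Lemmas 2 and 3, $\varphi$ can be estimated from $Z^n$ with mean square error at most $C/n$. The Gaussian maximum-entropy bound then limits its conditional differential entropy to $-\frac d2\log n+C$. With (15),
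$$I(\varphi;Z^n)\ge\log\operatorname{vol}\Omega+\frac d2\log n-C\ge\frac d2\log n-\frac\kappa2\log L+\log\log L-C.$$
Subtract the bound of Lemma 6(ii), and use $d_1=d-\kappa$ and $d_2=d-b(b-1)$. The average of (17), and hence its maximum, is at least the claimed value. ∎

Shorter lookahead is covered by the next theorem.

**Theorem 3.** *There are $C_1$ and $\lambda_1>0$, depending only on $a,b,\delta$, such that:*

*(i) $R(n,L)=\frac{d_2}2\log n+O(\log\log n)$ for large $n$ and $C_1\log n\le L\le(\log n)^3$;*

*(ii) $R(n,L)\ge c\,\lambda_1^L(n-L-1)$ for all $0\le L<n$.*

*Proof.* Part (i) follows from Theorem 1, monotonicity in $L$, and Theorem 2 at $\lceil(\log n)^3\rceil$.

For (ii), Lemma 1 shows that the expected length is at least $\sum_tH(X_t|X^{t-1},Y^{t+L})$. The redundancy is therefore at least
$$\sum_{t=1}^{n-L-1}I(X_t;Y_{t+L+1}\mid X^{t-1},Y^{t+L}).\tag{18}$$
Take a nonzero $\sigma:\mathcal B\to\{-1,0,1\}$ with sum zero. For a small fixed $\zeta>0$, the chain with
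$$p=p^\circ,\quad u=0,\quad g=0,\quad W_{yy'}=\frac\zeta bI,\quad v_{yy'}=\frac{\zeta\sigma(y')}b(1,0,\dots,0)^{\mathsf T}$$
belongs to $\Theta$. Each step of (14) multiplies $f$ by a scalar in $[\zeta/2,1]$. Given $(X^t,Y^{t+L})$, the filter is thus $e(X_t)$ times a scalar that is at least $(\zeta/2)^L$.

The first coordinate of $e$ takes both signs. Hence two values of $X_t$ give laws of $Y_{t+L+1}$ at distance at least $c(\zeta/2)^L$. Every value of $X_t$ has probability at least $\delta^2$ given all the other symbols, and so also given $(X^{t-1},Y^{t+L})$. By Pinsker's inequality, each term of (18) is at least $c(\zeta/2)^{2L}$. ∎

### E. Parsing algorithms

Algorithms 1–3 of [8] are *fixed-length-parsing codes*: $n=NL$, and the $i$-th phrase is described by a prefix code determined by $(X^{(i-1)L},Y^{iL})$. Such codes have lookahead $L$. They also lose a constant at each phrase boundary. Algorithm 4 of [8] has a random lookahead.

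**Corollary.** *(i) For $L\ge2$, every fixed-length-parsing code has redundancy at least $(N-1)\,I(X_1;Y_2|Z_0,Y_1)$ at every $\theta\in\Theta$.*

*(ii) Suppose a code splits $Z^n$ into segments, each of which is either sent without using $\mathbf Y$ or repeats an earlier block of $\mathbf Z$. Suppose that a repeated segment is decoded without reading $\mathbf Y$ beyond its end. Then its maximum redundancy on $\Theta$ is at least $\frac{d_2}2\log n-O(\log\log n)$.*

*Proof.* For (i), the $i$-th codeword has expected length at least $H(X_{(i-1)L+1}^{iL}|X^{(i-1)L},Y^{iL})$. The same entropies with $Y^n$ in place of $Y^{iL}$ sum to $H(X^n|Y^n)$. For $i<N$, the chain rule and the Markov property bound the difference from below by
$$I(X_{iL};Y_{iL+1}|X^{iL-1},Y^{iL})=I(X_1;Y_2|Z_0,Y_1).$$

For (ii), let $L=\lceil(\log n)^3\rceil$. Each state has conditional probability at most $1-\delta$ given the past. So $Z^n$ contains a repeated block of length $L$ with probability at most $n^2(1-\delta)^L$. Add a flag bit, and send $X^n$ uncompressed in that event. This costs at most $1+o(1)$ bits on average and gives a code with lookahead $L$. Apply Theorem 2. ∎

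Part (ii) covers Algorithm 4 with any window size. It also covers every change to its parsing rule or integer codes that preserves this way of reading $\mathbf Y$. No such change can reach the unrestricted optimum $\frac{d_1}2\log n+\log\log n+O(1)$, even to first order.

## IV. Example

For $\mathcal A=\mathcal B=\{0,1\}$, we have $d=12$, $d_1=8$ and $d_2=10$. For any fixed $0<\delta<1/4$, Theorems 2 and 3 give the following values.

| Lookahead $L$ | Minimax redundancy $R(n,L)$ |
|---|---|
| fixed | of order $n$ |
| $C_1\log n$ to $(\log n)^3$ | $5\log n+O(\log\log n)$ |
| $\lceil n^s\rceil$, fixed $0<s<1$ | $(5-s)\log n+\log\log n+O(1)$ |
| $n$ | $4\log n+\log\log n+O(1)$ |

In the chain simulated in [8], each of the states $(0,0)$ and $(1,1)$ persists with probability $q$, and otherwise moves to a uniformly chosen different state. From the other two states, the next state is uniform. At $q=1/4$ this is the point $\varphi^\circ$, around which the lower bound is built.

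At the simulated value $q=0.9$, the chain lies in $\Theta$ with $\delta=1/30$. The event $Y_{t+1}=Y_t$ has probability $14/15$ if $X_t=Y_t$, and $1/2$ otherwise. Hence $I(X_1;Y_2|Z_0,Y_1)$ is positive; its value is about $0.06$ bit. As $N\to\infty$, every fixed-length-parsing code with $L\ge2$ exceeds the conditional entropy rate of this chain by at least that amount divided by $L$. The $O((\log L)/L)$ excess guaranteed by the proof of [8, Theorem 2] can therefore be reduced by at most a factor of order $\log L$ within that class of codes.
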